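# How Much of Boosting Is Explicit Regularization? A Sharp Threshold and an Undecidable Pathology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosted additive models (BAMs) are often interpreted as solutions of a penalized regression problem. For joint updates this interpretation is exact. We determine how accurate it can be for greedy updates with step size $\nu$. After any number $k$ of iterations, the fit lies within essentially $\sqrt{\nu/2}\,\|y\|$ of an explicit estimator built from $O(\log k)$ group lasso fits. Conversely, no polynomial-time estimator, and no minimizer of an elementary objective, convex or not, can guarantee the smaller distance $\sqrt{\nu/2}\,\|y\|/(1+\nu/3)$. This lower bound needs no complexity assumption. At the customary $\nu=0.1$, the two bounds are 22.4% and 21.6% of $\|y\|$. The proof shows that component-wise $L_2$-Boosting simulates Turing machines at every rational step size. In particular, there is a fixed design on which it is undecidable whether boosting ever selects the first variable.

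## 1 INTRODUCTION

Boosting fits an additive model by repeatedly updating the component that best explains the current residuals (Friedman, 2001; Bühlmann and Yu, 2003). Its regularization comes from a small step size and early stopping. To interpret the resulting model, or to base inference on it, one would like to know which optimization problem it solves.

**Explicit Descriptions of Boosting** Schulte and Rügamer (2025) answer this question for joint updates. Their Theorem 1 shows that every iterate minimizes a least squares criterion with a closed-form quadratic penalty. For greedy block-wise updates they prove linear convergence, but give no corresponding objective.

**Related Literature** With single features as base learners, the infinitesimal boosting path equals the lasso path under restrictive conditions on the design (Efron et al., 2004). In general it is only locally optimal (Hastie et al., 2007). The $\ell_1$ description nevertheless remains the standard working model (e.g., Su et al., 2026). Freund et al. (2017) identify boosting with subgradient descent on the largest residual correlation, and modify it so that it solves the lasso. For other algorithms, Dauber et al. (2020) and Vardi and Shamir (2021) rule out certain classes of regularizers.

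On the dynamical side, Davis et al. (1997) find chaotic behavior in matching pursuit, which is the case $\nu=1$. Chatziafratis et al. (2019) encode polynomial-space computations in online gradient descent by choosing the sequence of examples. Piecewise linear maps can simulate Turing machines (Moore, 1990; Koiran et al., 1994). In boosting, however, neither the order of the updates nor the linear pieces can be chosen freely, since a single Gram matrix determines both.

**Problem Statement** If the penalty may depend on the data in an arbitrary way, every estimator solves some penalized problem. The meaningful question is therefore quantitative: *how closely can an explicit estimator reproduce greedy boosting?* A negative answer has to cover nonconvex and data-dependent penalties, including those nobody has proposed yet.

**Our Contributions** We answer this question up to a factor $1+\nu/3$.

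1. An iterated group lasso reproduces block-wise boosting up to relative error essentially $\sqrt{\nu/2}$, for all designs and stopping times (Theorem 1).
2. No efficient or elementary estimator achieves $\sqrt{\nu/2}/(1+\nu/3)$ (Theorem 2).
3. Variable selection by boosting is undecidable on a fixed design (Theorem 3).

## 2 BACKGROUND

### 2.1 Notation

The response is $y\in\mathbb R^n$, and the design $X\in\mathbb R^{n\times p}$ is divided into blocks $X_b$. We write $\|\cdot\|$ for the Euclidean and the operator norm, and $\Pi_D$ for the orthogonal projection onto the column space of $D$. The unpenalized fit is $\hat y=\Pi_Xy$.

### 2.2 Boosting Additive Models

Block $b$ has a penalty matrix $P_b\succeq0$ and a parameter $\lambda_b\ge0$. We assume $H_b=X_b^\top X_b+\lambda_bP_b\succ0$ and put $S_b=X_bH_b^{-1}X_b^\top$. Greedy $L_2$-Boosting with step size $\nu\in(0,1]$ starts from $r^{[0]}=y$ and iterates

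$$
b_k\in\arg\max_b\ \langle r^{[k]},S_br^{[k]}\rangle,\qquad r^{[k+1]}=r^{[k]}-\nu S_{b_k}r^{[k]}. \tag{1}
$$

The fit is $f^{[k]}=y-r^{[k]}=X\beta^{[k]}$. All results hold for any way of breaking ties.

Rule (1) is the Gauss–Southwell-Quadratic rule analyzed by Schulte and Rügamer (2025). For penalized learners it can differ from selection by the unpenalized residual sum of squares, which Theorem 1 does not cover. For unpenalized learners the two rules agree. In *component-wise* boosting every block is one unpenalized column $X_j$, so (1) maximizes $|\langle r^{[k]},X_j\rangle|/\|X_j\|$.

### 2.3 Explicit Estimators

We use two broad notions of explicitness for an estimator $\hat f(X,y,k)\in\mathbb R^n$.

**Definition 1.** The estimator is *efficient* if it is computed in time polynomial in the binary length of $k$ and of the rational data $X,y$. It is *elementary* if, for each fixed $n$ and $p$, its graph is given by a finite formula built from real constants, arithmetic, $\exp$, inequalities, logical connectives and real quantifiers. Here $k$ is treated as a real variable.

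The first notion covers approximate solutions of convex programs that can be set up and solved in polynomial time. The second ignores computational cost. It covers global minimizers for the lasso, SCAD, MCP and best subset penalties, with a definable choice among ties, even when they are tuned by cross-validation. It also covers the penalty of Schulte and Rügamer (2025).

## 3 THEORETICAL PROPERTIES OF GREEDY BOOSTING

### 3.1 Approximation by an Iterated Group Lasso

Let $\Omega(\beta)=\sum_b(\beta_b^\top H_b\beta_b)^{1/2}$. Fix $k\geq1$ and an accuracy parameter $\omega\in(0,1]$. Put

$$
k_0=0,\qquad k_i=\min\{k,\ k_{i-1}+1+\lfloor\omega k_{i-1}\rfloor\},\qquad m_i=k_i-k_{i-1}.
$$

This sequence reaches $k$ after $N\le 2+\log k/\log(1+\omega)$ stages. Starting from $u_0=y$, each stage fits the residuals of the previous one:

$$
\tilde\beta_i\in\arg\min_\beta\ \frac12\|u_{i-1}-X\beta\|^2+\frac{\Omega(\beta)^2}{2\nu m_i},\qquad u_i=u_{i-1}-X\tilde\beta_i. \tag{2}
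$$

Each $\tilde\beta_i$ lies on a group lasso path. Let $\tilde f=\sum_{i\le N}X\tilde\beta_i$.

**Theorem 1.** *For all data, blocks, penalties and $k$,*

$$
\|f^{[k]}-\tilde f\|^2\le\frac{\nu}{2-\nu}\big(\|y\|^2-\|r^{[k]}\|^2\big)+\frac\omega4\|y\|^2. \tag{3}
$$

*The estimator $\hat f=(1-\frac\nu2)\tilde f+\frac\nu2\hat y$ satisfies*

$$
\|f^{[k]}-\hat f\|^2\le\Big(\frac\nu2+\frac\omega4\Big)\|y\|^2. \tag{4}
$$

*For fixed rational $\nu$ and $\omega$, it can be computed to any fixed relative accuracy in polynomial time.*

**Remark 1.** The proof combines the subgradient view of Freund et al. (2017) with a comparison of explicit and implicit Euler schemes, in the tradition of Crandall and Liggett (1971) and Nochetto et al. (2000). Refitting with geometrically decreasing penalties goes back to Tadmor et al. (2004). The term $\nu/2$ may look like an artifact of this method. Our main result shows that no method removes it.

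### 3.2 The Threshold for Explicit Descriptions

#### 3.2.1 Warm Up: Hysteresis

The following heuristic explains the constant. Consider two nearly opposite features $\pm\varphi+\delta z$, with $\delta$ small, that boosting selects alternately. If the feature about to be selected has score $s$, its partner has score about $(1-\nu)s$. Their average is $\delta\langle r,z\rangle$, so

$$
s\approx\frac{\delta\langle r,z\rangle}{1-\nu/2}.
$$

An idle pair $\pm\varphi'+\delta z'$ has score only $\delta\langle r,z'\rangle$. Once a pair is active, it can therefore stay active against slightly better competitors.

Now write the residual as $a\,\mathbf e_0+b\,\mathbf e_1$, starting from $(a,b)=(1,0)$. Let $z=\mathbf e_0-\theta\mathbf e_1$, and let the competitors tilt in other directions. The pair stays active while $\theta b\le(\nu/2)a$. Since $db=\theta\,|da|$, equality throughout would give $b^2=\nu/2$ at $a=0$. The residual can thus drift by about $\sqrt{\nu/2}$ in any one of many orthogonal directions. We will let an arbitrary computation choose the direction.

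#### 3.2.2 The Lower Bound

**Theorem 2.** *Let $\nu\in(0,1]$ be rational and put $c_\nu=\sqrt{\nu/2}\,/(1+\nu/3)$. Let $\hat f$ be an estimator that is (a) efficient or (b) elementary. Then there are $X,y,k$ for which component-wise $L_2$-Boosting satisfies*

$$
\|\hat f(X,y,k)-f^{[k]}\|>c_\nu\|y\|.
$$

*The number of features is bounded in terms of $\nu$ alone, and in case (a) the data are rational.*

Let $\vartheta(\nu)$ be the infimum of all $c$ such that some efficient estimator is always within $c\|y\|$ of $f^{[k]}$.

**Corollary 1.** *For every rational $\nu\in(0,1]$,*

$$
\frac{\sqrt{\nu/2}}{1+\nu/3}\le\vartheta(\nu)\le\sqrt{\nu/2}.
$$

*In particular, the estimator in (4) is asymptotically optimal as $\nu\to0$ and $\omega/\nu\to0$, including the leading constant.*

| $\nu$ | 0.01 | 0.1 | 0.5 | 1 |
|---|---|---|---|---|
| lower bound | 0.0705 | 0.2164 | 0.4286 | 0.5303 |
| upper bound | 0.0707 | 0.2236 | 0.5000 | 0.7071 |

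**Remark 2.** Theorem 2 concerns the fitted values, so it is not a consequence of non-identifiable coefficients. Standardizing the features does not change the fit. Replacing the data by $(X^\top,-X^\top)^\top$ and $(y^\top,-y^\top)^\top$ centers them without changing the coefficient path.

### 3.3 Variable Selection Is Undecidable

**Theorem 3.** *For every rational $\nu\in(0,1]$ there are a rational design $X$ and rational vectors $y_0,y_1$ with the following property. From any Turing machine and input one can compute $s\in\mathbb Q$ such that, for component-wise $L_2$-Boosting with response $y_0+sy_1$, these statements are equivalent:*

1. *the machine halts;*
2. *the first feature is selected at some iteration;*
3. *$\lim_k\beta_1^{[k]}\ne0$.*

**Remark 3.** The design is fixed, so the loss converges linearly at a fixed rate (Schulte and Rügamer, 2025, Corollary 2). Even so, no computable function of $y$ bounds the iteration at which the last variable enters. By Tarski's theorem, the support of an estimator defined by rational polynomial inequalities is decidable. Hence no such estimator reproduces the selected set on this design.

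## 4 DISCUSSION

For joint updates, boosting is explicit regularization. For greedy updates, it is explicit regularization up to a relative error of about $\sqrt{\nu/2}$, and in the worst case the remainder has no efficient or elementary description.

**Practical Implications** The step size controls how faithfully a BAM can be summarized by penalized fits, and Theorem 1 gives a guarantee that requires no condition on the design. Any inference procedure that replaces greedy boosting by an explicit surrogate must either allow for this error or use assumptions on the data.

**Future Research** Theorems 2 and 3 are worst-case results in exact arithmetic. The designs have linearly dependent columns, and those in Theorem 2 are ill-conditioned and need many iterations. Part (a) necessarily uses superpolynomial $k$, since otherwise one can run the algorithm. We do not determine $\vartheta(\nu)$ within the remaining factor $1+\nu/3$. It also remains open what happens for random designs, and for penalized learners selected by the unpenalized residual sum of squares.

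# SUPPLEMENTARY MATERIAL

## A PRELIMINARIES

Throughout, $\Lambda=2/\nu-1\ge1$.

### A.1 Register Machines

A *register machine* is a finite directed graph with a start vertex and a register $w\in\mathbb R^3$. Output vertices have no outgoing edge, and all other vertices have one or two. Each edge $e$ carries a rational matrix $A_e$ with positive determinant. Traversing $e$ replaces $w$ by $A_ew$.

Two edges that leave the same vertex carry the identity and are labeled $+$ and $-$. The machine follows the sign of $w_1+w_2$, and we only consider runs in which this quantity is nonzero at every test. Positive rescaling of $w$ does not affect the run. Any nonzero rational linear form can be tested by changing coordinates before the test and changing back afterwards.

Register machines simulate Turing machines by a standard encoding (Moore, 1990; Siegelmann and Sontag, 1995). Use tape symbols $\pm1$, and encode a half tape $a_1a_2\ldots$ as $s=\sum_ja_j4^{-j}$. This number is rational if the tape is eventually constant. It satisfies $1/6\le|s|\le1/3$ and has sign $a_1$. Pushing a symbol $a$ is the map $s\mapsto(s+a)/4$, and popping is $s\mapsto4s-a_1$. On $w=(s_{\rm left},s_{\rm right},1)$, both maps are linear with positive determinant. Each step of the Turing machine thus costs a bounded number of edges.

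By inserting vertices, we may assume:

**(G)** The underlying undirected graph is simple and triangle-free, and has degree at most three.

For any $\alpha>0$ we may also assume $\|A_e-I\|\le\alpha$ on all edges. Indeed, the real matrices with positive determinant form a connected group in which the rational matrices are dense. Every $A_e$ is therefore a product of rational matrices close to $I$.

Let $C_{uv}=1$ if $u$ and $v$ are at undirected distance exactly two, and $C_{uv}=0$ otherwise. Each row of $C$ has at most six nonzero entries. For $e=(u,v)$ we write $\partial e=\mathbf 1_u-\mathbf 1_v$.

### A.2 Exact Transitions

For $N>0$ and an invertible square matrix $K$, put

$$
\Gamma(N,K)=\frac{N}{2-\nu}\big((1-\nu)I+K^\top K\big)K^{-1}.
$$

**Lemma 1.** *Suppose $\|K\|<1$, $R^\top R=R'^\top R'=NI$ and $R^\top R'=\Gamma(N,K)$. Then $D=R-R'K$ satisfies*

$$
D^\top D=\nu D^\top R=\frac{\nu N}{2-\nu}(I-K^\top K),\qquad (I-\nu\Pi_D)R=R'K.
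$$

*Moreover, for scalars $\kappa\uparrow1$ and $M=\Lambda/(1-\kappa)$, we have $\Gamma(M+1,\kappa)=M+o(1)$.*

*Proof.* The matrix $Z=R^\top R'K=N((1-\nu)I+K^\top K)/(2-\nu)$ is symmetric. Substituting it into $D^\top R=NI-Z$ and $D^\top D=NI-2Z+NK^\top K$ gives the first identity. Hence $\nu\Pi_DR=\nu D(D^\top D)^{-1}D^\top R=D$. Finally,

$$
\Gamma(M+1,\kappa)=M+1-\frac{(M+1)(1-\kappa)(\kappa-1+\nu)}{(2-\nu)\kappa},
$$

and the fraction tends to $\Lambda\nu/(2-\nu)=1$. ∎

## B PROOFS AND DERIVATIONS

### B.1 Proof of Theorem 1

Let $\Phi(r)=\frac12\max_b\langle r,S_br\rangle$. This function is convex and homogeneous of degree two, and $g_j=S_{b_j}r^{[j]}$ lies in $\partial\Phi(r^{[j]})$. Since $0\preceq S_b\preceq I$, we have $\|g_j\|^2\le\langle g_j,r^{[j]}\rangle$. Thus $\|r^{[j]}\|^2-\|r^{[j+1]}\|^2\ge\nu(2-\nu)\|g_j\|^2$, and

$$
\nu^2\sum_{j<k}\|g_j\|^2\le\frac\nu{2-\nu}\big(\|y\|^2-\|r^{[k]}\|^2\big). \tag{5}
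$$

If $\Omega_*$ is the dual norm of $\Omega$, then $\Phi(r)=\frac12\Omega_*(X^\top r)^2$. The optimality condition of (2) reads $X^\top u_i\in\partial(\frac12\Omega^2)(\tilde\beta_i/(\nu m_i))$. By conjugacy,

$$
p_i:=\frac{X\tilde\beta_i}{\nu m_i}\in\partial\Phi(u_i),\qquad u_{i-1}=u_i+\nu m_ip_i.
$$

Write $\Phi_i=\Phi(u_i)$. The subgradient inequality gives $\Phi_{i-1}\ge\Phi_i$. Homogeneity gives $\langle p_i,u_i\rangle=2\Phi_i$, so $\|u_{i-1}\|^2\ge\|u_i\|^2+4\nu m_i\Phi_i$. Therefore

$$
\nu\sum_im_i\Phi_i\le\|y\|^2/4. \tag{6}
$$

Interpolate by $v_j=u_i+\nu(k_i-j)p_i$ for $k_{i-1}\le j\le k_i$. For $k_{i-1}\le j<k_i$, expanding the squares gives

$$
\|r^{[j+1]}-v_{j+1}\|^2-\|r^{[j]}-v_j\|^2=-2\nu\langle g_j-p_i,\,r^{[j]}-v_{j+1}\rangle+\nu^2\big(\|g_j\|^2-\|p_i\|^2\big).
$$

The subgradient inequalities give

$$
\langle g_j,r^{[j]}-v_{j+1}\rangle\ge\Phi(r^{[j]})-\Phi(v_{j+1}),\qquad \langle p_i,r^{[j]}-v_{j+1}\rangle\le\Phi(r^{[j]})-\Phi_i.
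$$

The increment is thus at most $\nu^2\|g_j\|^2+2\nu(\Phi(v_{j+1})-\Phi_i)$. By convexity, the differences $\Phi(v_{j+1})-\Phi_i$ in stage $i$ sum to at most $\frac12(m_i-1)(\Phi_{i-1}-\Phi_i)$. Hence

$$
\|r^{[k]}-u_N\|^2\le\nu^2\sum_{j<k}\|g_j\|^2+\nu\sum_i(m_i-1)(\Phi_{i-1}-\Phi_i).
$$

Since $m_i-1\le\omega k_{i-1}$, summation by parts bounds the last term by $\omega\nu\sum_im_i\Phi_i$. Now (5) and (6) prove (3).

Both fits depend on $y$ only through $\hat y$, so for (4) we may assume $y=\hat y$. With $t=1-\nu/2$, we then have $\hat f=y-tu_N$. Convexity of the squared norm and (3) yield

$$
\|r^{[k]}-tu_N\|^2\le t\|r^{[k]}-u_N\|^2+(1-t)\|r^{[k]}\|^2\le\Big(\frac\nu2+\frac\omega4\Big)\|y\|^2.
$$

Finally, $u_i$ minimizes the strongly convex function $\frac12\|u-u_{i-1}\|^2+\nu m_i\Phi(u)$, whose values and subgradients are computable in polynomial time. The ellipsoid method approximates it in polynomial time (Grötschel et al., 1988). Proximal maps are nonexpansive, so the errors of the $N$ stages at most add up. ∎

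### B.2 Construction of the Design

Take a graph satisfying (G), with matrices $A_e$. Give each edge a nonzero *drift* $z_e\in\mathbb Q^{L+1}$, and let $\mathbf e_0,\ldots,\mathbf e_L$ be the unit vectors of that space. Each edge is either *regular* or *amplifying*. An amplifying edge comes with a rational factor $\lambda_e$ close to one.

The construction uses rational parameters $\varepsilon\in(0,1/10]$, $\eta>0$ and $0<\mu<\kappa<1$, with $\|A_e-I\|\le\alpha$ and $\mu(1+\alpha)\le\kappa$. Put $M=\Lambda/(1-\kappa)$ and $M'=\Lambda/(1-\mu)$. For a regular edge, put

$$
\lambda_e=1-(1-\kappa)\|z_e\|^2,\qquad M_e=M/\|z_e\|^2=\Lambda/(1-\lambda_e).
$$

We specify three mutually orthogonal families by their inner products.

1. The vectors $c_0,\ldots,c_L$ are orthogonal, with squared norm $M$. We write $c(a)=\sum_qa_qc_q$.
2. Each vertex has a unit vector $\varphi_u$. For a regular edge $e=(u,v)$, we set $\langle\varphi_u,\varphi_v\rangle=\Gamma(M_e+1,\lambda_e)-M_e$. For all other pairs of distinct vertices, $\langle\varphi_u,\varphi_v\rangle=\varepsilon C_{uv}$.
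3. Each vertex has a three-column matrix $W_u$ with $W_u^\top W_u=(M'+1)I$. For an edge $e=(u,v)$, we set $W_u^\top W_v=\Gamma(M'+1,\mu A_e)$. For distinct non-adjacent vertices, $W_u^\top W_v=M'I$.

By Lemma 1, the Gram matrix of the second family tends to $I+\varepsilon C\succeq0.4I$ as $\kappa\to1$. The Gram matrix of the third family is $M'(\mathbf 1\mathbf 1^\top\otimes I)+I+E$, where $E$ is supported on edges. Its blocks are small if $\mu$ is close to one and $\alpha$ is then chosen small. Since degrees are bounded, both Gram matrices are positive definite, and the families exist.

For rational $\kappa$, rational coordinates can be found in polynomial time. Take an $LDL^\top$ factorization and write each pivot as $ab/b^2$ with positive integers $a,b$. The binary expansion of $ab$ expresses it as a sum of $O(1+\log ab)$ squares.

For $e=(u,v)$, define

$$
d_e=\varphi_u-\lambda_e\varphi_v+(1-\kappa)c(z_e),\qquad \Delta_e=W_u-\mu W_vA_e,\qquad D_e=(d_e,\Delta_e).
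$$

Let $\iota=(1,0,0,0)^\top$, and let

$$
h_1=\tfrac12(1,1,1,1)^\top,\quad h_2=\tfrac12(1,-1,-1,1)^\top,\quad h_3=\tfrac12(1,1,-1,-1)^\top,\quad h_4=\tfrac12(1,-1,1,-1)^\top.
$$

Apply Gram–Schmidt, without normalizing, to

$$
D_e(h_1+\eta\iota),\quad D_eh_2,\quad D_eh_3,\quad D_eh_4.
$$

On edges labeled $-$, exchange the roles of $h_1$ and $h_2$. Call the vector that arises from $h_i$ the feature $X_{e,i}$. The design consists of these four features for every edge.

The four features of $e$ are orthogonal. Selecting each once, in any order, applies the map

$$
I-\nu\Pi_{D_e}=I-\nu\Pi_{d_e}-\nu\Pi_{\Delta_e}.
$$

We call this *traversing* $e$. Lemma 1 gives

$$
(I-\nu\Pi_{D_e})W_uw=\mu W_vA_ew. \tag{7}
$$

If $e$ is regular, then for every $a\in\mathbb R^{L+1}$,

$$
(I-\nu\Pi_{D_e})\big(c(a)+\langle a,z_e\rangle\varphi_u\big)=c(a')+\langle a',z_e\rangle\varphi_v,\qquad a'=a-(1-\kappa)\langle a,z_e\rangle z_e. \tag{8}
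$$

To see (8), apply Lemma 1 to $R=c(z_e)/\|z_e\|^2+\varphi_u$, $R'=c(z_e)/\|z_e\|^2+\varphi_v$ and $K=\lambda_e$, for which $D=d_e$. The part of $c(a)$ orthogonal to $c(z_e)$ is left unchanged.

### B.3 Greedy Selection Follows the Graph

Call an edge *near* $u$ if it is incident with $u$ or with a successor of $u$.

**Lemma 2.** *Given $\nu$ and $\varepsilon$, one can choose $\eta,\mu,\alpha,\delta$, independently of the graph, so that the following holds for all $\kappa$ close enough to one. Assume that $|\lambda_e-1|\le\delta$ on amplifying edges. Let the residual be*

$$
r=c(a)+x\varphi_u+W_uw+\xi,\qquad x>0,\qquad \|w\|,\|\xi\|\le\delta x,
$$

*where $u$ has an outgoing edge. Suppose that*

$$
\Lambda|\langle a,z_{e'}\rangle|\le(\Lambda+1-3\varepsilon)x\ \text{ for all }e',\qquad |\langle a,z_{e'}\rangle-x|\le\delta x\ \text{ for }e'\text{ near }u. \tag{9}
$$

*Then the next four iterations traverse an edge leaving $u$, and each increases the selected coefficient.*

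*Proof.* Write $\approx$ for equality up to an error that becomes arbitrarily small when we take $\eta$ small, then $\mu$ close to one, then $\alpha$ and $\delta$ small, and finally $\kappa$ close to one. Each expression below involves boundedly many Gram entries, so only the choice of $\kappa$ depends on the graph.

Since $(1-\kappa)^2M\to0$ and $(1-\mu)^2M'\to0$,

$$
\langle d_e,d_{e'}\rangle\approx\partial e^\top(I+\varepsilon C)\partial e',\qquad \Delta_e^\top\Delta_{e'}\approx(\partial e^\top\partial e')I.
$$

In particular $D_e^\top D_e\approx2I$, so $X_{e,i}=D_eb$ with $b\approx h_i$. It follows that

$$
\langle X_{e,i},X_{e',l}\rangle\approx\mathbb 1\{i=l\}\,\partial e^\top\partial e'+\tfrac\varepsilon4\,\partial e^\top C\,\partial e'. \tag{10}
$$

All features have squared norm $\approx2$. It therefore suffices to separate the absolute values of the scores $\sigma(e',l)=2\langle r,X_{e',l}\rangle/x$ by a fixed margin. Put $B_{e'}=\Lambda\langle a,z_{e'}\rangle/x$. As $(1-\kappa)M=\Lambda$,

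$$
\sigma(e',l)\approx B_{e'}+\mathbf 1_u^\top(I+\varepsilon C)\partial e'.
$$

By (9), this is $\approx\Lambda+1$ for edges leaving $u$ and $\approx\Lambda-1$ for edges entering $u$. For all other edges its absolute value is at most $\Lambda+1-2\varepsilon$. The first selected feature thus belongs to an edge $e=(u,v)$.

Suppose that exactly the features $X_{e,i}$ with $i\in F$ have been selected, each once, where $1\le|F|\le3$. By orthogonality, each coefficient increment was $\approx\nu x(\Lambda+1)/4=x/2$. Put $\chi=|F|/4$ and $\pi=(1-\chi)\mathbf 1_u+\chi\mathbf 1_v$. Let $u_l=v$ if $l\in F$, and $u_l=u$ otherwise. By (10), the scores are now

$$
\sigma(e',l)\approx B_{e'}+\mathbf 1_{u_l}^\top\partial e'+\varepsilon\,\pi^\top C\,\partial e',\qquad\text{with }|\pi^\top C\,\partial e'|\le1.
$$

Up to the small errors, there are five cases.

- If $u_l$ is not an endpoint of $e'$, then $|\sigma|\le\Lambda+1-2\varepsilon$.
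- If $e'$ enters $u_l$, then $|\sigma|\le\Lambda-1+\varepsilon$.
- If $u_l=u$ and $e'=e$, then $\sigma=\Lambda+1$.
- If $u_l=u$ and $e'=(u,v')$ with $v'\ne v$, then $C_{vv'}=1$ by (G), so $\sigma=\Lambda+1-\varepsilon\chi$.
- If $u_l=v$ and $e'=(v,v')$, then $C_{uv'}=1$ by (G), so $\sigma=\Lambda+1-\varepsilon(1-\chi)$.

The unused features of $e$ win by a margin of about $\varepsilon/4$ or more. Induction on $|F|$ completes the proof. ∎

**Proposition 1.** *Let the graph contain a register machine whose edges are regular with drift $\mathbf e_0$. Suppose that all other edges leave output vertices or lie outside the machine, and that their drifts have zeroth coordinate within $\delta$ of one. Let*

$$
y=c_0+\varphi_{u_0}+W_{u_0}w_0,\qquad\|w_0\|\le\delta,
$$

*where $u_0$ is the start vertex. For a suitable choice of the parameters in Lemma 2, if the machine started with $w_0$ is in configuration $(u,w)$ after $T$ edges, then*

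$$
r^{[4T]}=\kappa^T(c_0+\varphi_u)+\mu^TW_uw.
$$

*Proof.* We use induction on $T$. Since $\mu\|A_e\|\le\kappa$, we have $\mu^T\|w\|\le\delta\kappa^T$. Lemma 2 applies with $a=\kappa^T\mathbf e_0$, $x=\kappa^T$ and $\xi=0$. By (7) and (8), it remains to show that the correct edge is taken at a test.

By Lemma 1, both outgoing edges have exactly the same matrix $G=D_e^\top D_e=\operatorname{diag}(G_0,G_1I)$. Put $\zeta=(\kappa^T,\mu^Tw)$. Again by Lemma 1, a feature $D_eb$ of either edge has normalized score

$$
\frac{\zeta^\top Gb}{\nu\sqrt{b^\top Gb}}.
$$

If $G=2I$ and $w=0$, this is proportional to the cosine between $b$ and $\iota$. That cosine is $\frac12+\frac34\eta+O(\eta^2)$ for the first Gram–Schmidt vector and $\frac12-\frac14\eta+O(\eta^2)$ for the other three. We chose $\eta$ before $\mu,\alpha,\delta,\kappa$. By continuity, we may therefore assume that the first vector is strictly best on each edge.

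The two candidates are $b_+=h_1+\eta\iota$ and $b_-=h_2+\eta\iota$. They have the same value of $b^\top Gb$, and

$$
\zeta^\top G(b_+-b_-)=G_1\mu^T(w_1+w_2).
$$

Boosting thus performs the test exactly, however small the register is. ∎

### B.4 Proof of Theorem 3

Take a register machine that simulates a universal Turing machine, and let halting lead into a directed four-cycle with identity matrices. Build the design with $L=0$ and one admissible rational $\kappa$. List a feature of the cycle first.

Encode the input on the right half tape and leave the left half blank. After scaling the register by a fixed small rational number, $y$ has the form $y_0+sy_1$. By Proposition 1, the first feature is selected if and only if the machine halts. All coefficient increments are positive, and they are $O(\kappa^{k/4})$ at iteration $k$. The limit of $\beta_1^{[k]}$ therefore exists, and it is nonzero exactly when the feature is selected. ∎

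### B.5 Steering the Residual

We now convert the output of a computation into a large displacement of the fit. Put

$$
b_\nu^2=\frac{\nu/2}{(1+\nu/2)(1+\nu/8)}.
$$

Since $(1+\nu/2)(1+\nu/8)<(1+\nu/3)^2$, we have $b_\nu>c_\nu$.

**Proposition 2.** *Let $0<b<b_\nu$, and take a register machine with output vertices $1,\ldots,L$. Its graph can be extended, and numbers $a_*>0$, $b_*\geq b$ and rational $s>0$ can be chosen, so that the following holds as $\kappa\to1$.*

*Let $y$ be as in Proposition 1, with $\|w_0\|\to0$. Suppose that the machine reaches output $q$ after $o(1/(1-\kappa))$ edges. Then, for $k=4\lfloor s/(1-\kappa)\rfloor$,*

$$
\|r^{[k]}-a_*c_0-b_*c_q\|=o(\|y\|),\qquad \|y\|^2=(1+o(1))M.
$$

*Proof.* **The target path.** Choose a rational $\tau\in(0,\nu/2)$ such that $\tau/((1+\tau)(1+\tau/4))>b^2$. Since $\Lambda/(1-\tau)<\Lambda+1$, we can choose $\varepsilon$ with

$$
\Lambda/(1-\tau)\le\Lambda+1-4\varepsilon. \tag{11}
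$$

This fixes $\eta,\mu,\alpha,\delta$.

In the plane of points $a=a_0\mathbf e_0+a_q\mathbf e_q$, write $\rho=a_q/a_0$ and $\theta(\rho)=\min\{1,\tau/\rho\}$. For a large integer $J$ and $1\le j\le J$, put

$$
\rho_j=2j/J,\qquad\theta_j=\theta(\rho_j),\qquad z_j=\mathbf e_0-\theta_j\mathbf e_q,
$$

and let $\rho_0=0$. Start at $\mathbf e_0$ and follow $\dot a=-\langle a,z_j\rangle z_j$ while $\rho\in[\rho_{j-1},\rho_j]$. On this segment $\theta_j\rho\le\tau$, so

$$
x:=\langle a,z_j\rangle\ge(1-\tau)a_0. \tag{12}
$$

Moreover, $d\log a_0/d\rho=-1/(\rho+\theta_j)$. Thus $a_0$ and $x$ stay bounded away from zero, and the polygon reaches $\rho=2$ in finite time.

As $J\to\infty$, the polygon converges to the curve with $d\log a_0/d\rho=-1/(\rho+\theta(\rho))$. This curve follows the line $a_q=1-a_0$ until $\rho=\tau$, and then the ellipse $a_q^2+\tau a_0^2=\tau/(1+\tau)$. At $\rho=2$ it has

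$$
a_q^2=\frac{\tau}{(1+\tau)(1+\tau/4)}>b^2.
$$

For large $J$ we can therefore choose a rational time $s$, inside the last segment, at which the position $(a_*,b_*)$ has $b_*\ge b$. These numbers do not depend on $q$.

**The extended graph.** For each output $q$ and each $j\le J$, add a directed four-cycle of regular edges with drift $z_j$. Join the output vertex to the first cycle by a regular edge with drift $z_1$. For $j<J$, join cycle $j$ to cycle $j+1$ by a path of two edges.

- The first is a regular *exit edge* with drift $z_j+\gamma(\mathbf e_q-\rho_j\mathbf e_0)$, where $\gamma>0$ is small and rational.
- The second is amplifying, with

$$
\lambda_j=\frac{1-\theta_{j+1}\rho_j}{1-\theta_j\rho_j}\qquad\text{and drift}\qquad\frac{(1+\lambda_j^2)/\nu-1}{\Lambda}\,z_j.
$$

Each cycle is entered and left at different vertices, so (G) still holds. All new edges are unlabeled and carry the identity matrix.

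The function $\theta$ is Lipschitz. For large $J$ and small $\gamma$, all $\lambda_j$ are therefore as close to one as we wish. Likewise, the drifts of cycle $j+1$ and of the two connecting edges are as close to $z_j$ as we wish. In particular, Proposition 1 applies.

We check (9) at points $a$ of segment $j$, for vertices $u$ on cycle $j$ or its exit path. Every machine or cycle edge, in any branch, has $|\langle a,z_{e'}\rangle|\le a_0$, because all slopes lie in $[0,1]$ and $\rho\le2$. Then (11) and (12) give the first condition with $\varepsilon$ to spare. This slack also covers the connecting edges. The second condition holds because edges near $u$ have drift close to $z_j$ and $\|a\|/x\le2\sqrt5$. Both conditions persist within distance $o(1)$ of the segment. At the output vertex itself they hold because $a$ is a multiple of $\mathbf e_0$. Fix $J$ and $\gamma$ accordingly.

**The actual path.** Now let $\kappa\to1$. By Proposition 1, boosting reaches output $q$ with $a=(1-o(1))\mathbf e_0$. We claim that on cycle $j$ the residual has the form

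$$
r=c(a)+\langle a,z_j\rangle\varphi_u+W_uw+\xi,\qquad\|w\|,\|\xi\|=o(1), \tag{13}
$$

with $a$ within $o(1)$ of segment $j$. This holds on entering the first cycle, by (8).

As long as the claim holds, Lemma 2 shows that boosting traverses edges of the graph. Along cycle edges, (7) and (8) preserve (13) exactly, and $a$ performs an Euler step of length $1-\kappa$ for the equation of segment $j$. The error $\xi$ does not grow, because $I-\nu\Pi_{D_e}$ is nonexpansive.

At the branching vertex of cycle $j$, the cycle edge $e$ and the exit edge $e'$ satisfy

$$
\langle r,d_e\rangle=(\Lambda+1)x+o(1),\qquad\langle r,d_{e'}\rangle=(\Lambda+1)x+\Lambda\gamma a_0(\rho-\rho_j)+o(1).
$$

The matrices $D_e^\top D_e$ and $D_{e'}^\top D_{e'}$ have the same limit, and Gram–Schmidt is applied to the same list on both edges. The best normalized score on each edge is thus one common positive constant times the displayed inner product, up to $o(1)$. Consequently, boosting leaves the cycle at $\rho=\rho_j+o(1)$.

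At that point $\langle a,z_{e'}\rangle=x+o(1)$. By (8), the exit edge moves $x\varphi_u$ to its head and adds $o(1)$ to $\xi$. On the following amplifying edge, with vector $d$, the chosen drift gives

$$
\langle r,d\rangle=x(1+\lambda_j^2)/\nu+o(1),\qquad\|d\|^2=1+\lambda_j^2+o(1).
$$

Traversing it subtracts $(x+o(1))d$, in addition to the register update (7). The $c$-part of $d$ has norm $O(\sqrt{1-\kappa})$ and is absorbed into $\xi$. The coefficient at the new vertex is $\lambda_jx=\langle a,z_{j+1}\rangle+o(1)$. This proves (13) for cycle $j+1$.

There are only $J-1$ such switches, so all errors remain $o(1)$. The Euler iterates converge to the target path, and the initial computation takes vanishing time on this scale. After $\lfloor s/(1-\kappa)\rfloor$ edges, $a=a_*\mathbf e_0+b_*\mathbf e_q+o(1)$. The other terms in (13) are bounded, while $\|y\|^2=M+1+o(1)\to\infty$. ∎

### B.6 Proof of Theorem 2

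Choose $b\in(c_\nu,b_\nu)$ and $L$ with $(1-1/L)b^2>c_\nu^2$. Given an estimate $\hat f$, let $\hat q$ be the least index $q\in\{1,\ldots,L\}$ that minimizes $\langle y-\hat f,c_q\rangle$.

Among the $L$ points $a_*c_0+b_*c_q$, the one with index $\hat q$ is farthest from $y-\hat f$. Their mean squared distance from any vector is at least $(1-1/L)b_*^2M$. By Proposition 2, **if the machine outputs $\hat q$** within the permitted time, then

$$
\|\hat f-f^{[k]}\|\ge\big(b\sqrt{1-1/L}-o(1)\big)\|y\|>c_\nu\|y\|
$$

for $\kappa$ close to one. It remains to arrange this output.

**(a) Efficient estimators.** Fix a universal Turing machine of the following standard kind. Its input is the description of a machine followed by padding. It simulates that machine on the entire input with polynomial overhead, and returns the output in $\{1,\ldots,L\}$. Apply Proposition 2 to the corresponding register machine. The resulting graph does not depend on the estimator.

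For an input word of length $N$, put $\kappa=1-2^{-N}$ and $w_0=(1-\kappa)(s_{\rm left},s_{\rm right},1)$, where the tape contains the word. The rational instance $(X,y,k)$ and the vectors $c_q$ can be computed from the word in time polynomial in $N$.

Let $\mathcal D$ be the machine that builds this instance from its input, runs the estimator on it, and outputs $\hat q$. It runs in polynomial time. Take as input word the description of $\mathcal D$, padded to length $N$. The register machine then reaches $\hat q$ after $\operatorname{poly}(N)=o(2^N)$ edges. For large $N$, this is the required instance.

**(b) Elementary estimators.** Use the register machine that repeatedly subtracts $w_3$ from $w_2$, counts the subtractions modulo $L$, and stops when $w_2$ becomes negative. Start it at $w_0=(1-\kappa)(0,v,1)$. For $v=\frac12,\frac32,\frac52,\ldots$, its outputs run cyclically through all $L$ values.

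Realize the vectors of Section B.2 as the columns of the symmetric square root of their Gram matrix, which is defined for all real $\kappa$ close to one. Then $n$ and $p$ are fixed, and $X$, $y$ and the $c_q$ are semialgebraic functions of $(\kappa,v)$. Hence $\hat q$ is a function of $(\kappa,k,v)$ that is definable in the real exponential field.

This structure is o-minimal (Wilkie, 1996). In an o-minimal structure, the fibers of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3). There is thus a number $N_0$ such that, for every $(\kappa,k)$, the $v$-axis splits into at most $N_0$ intervals, possibly single points, on each of which $\hat q$ is constant.

Consider the first $LN_0$ positive half-integers. One of the intervals contains $L$ consecutive ones, and on one of these the machine outputs $\hat q$. The running times for these finitely many inputs do not depend on $\kappa$, and $\|w_0\|\to0$ uniformly over them. Taking $\kappa$ close enough to one completes the proof. ∎

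Corollary 1 follows from part (a) and from Theorem 1, letting $\omega\to0$.
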